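# Stress Holonomy and Equilibrium Force Steering in Planar Formation Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider planar formations driven by the transversally passive edge controller of Yue and Zelazo, and ask what happens to the self-stress it stores when the target shape is taken slowly around a closed loop. The output target is the space of balanced forces supported on a chosen edge set. The loop consists of infinitesimally rigid shapes at which this edge set has its generic rank. For a sufficiently large feedthrough gain, a formation started at equilibrium carries its stress by parallel transport, up to an error of the order of the speed. We determine the holonomy group of this transport for every graph. It is the product of the full rotation groups of the stress spaces of the connected components of the rigidity matroid, and loops in an arbitrarily small neighborhood of the target realize all of it. Thus, in the slow limit, shape commands alone can turn the stress of a component with at least two independent self-stresses into any other of the same norm. The proof uses projective invariance, a 2-adic estimate, and a collision of two agents. Closed-form examples illustrate the results.

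## I. Introduction

Distance-constrained formation control stabilizes a group of agents at a shape specified by inter-agent distances [1]. If the graph has redundant edges, that shape supports self-stresses, which are edge forces that cancel at every agent. Using transversal passivity [2], Yue and Zelazo [3] constructed a dynamic edge controller that sustains such forces. A designer-selected subspace determines which self-stresses can persist, and the initial condition determines which one does.

However, the target in [3] is fixed, whereas a formation in service may contract to pass an obstacle and then resume its shape. The stress space moves during such a maneuver, and the controller has no reference stress to return to. Does the formation recover its original stress? If not, which stresses can it acquire?

Parallel transport is the natural tool for these questions. Adiabatic transport of a moving eigenspace goes back to Kato [4], and its non-abelian holonomy to Wilczek and Zee [5]. A related effect is the drift of redundant manipulators under pseudoinverse control [6]. Here the moving space is the normal space of the set of realizable edge lengths, which for complete graphs is the unsquared measurement variety of [7]. Two earlier results constrain its holonomy. The stress space splits over the connected components of the rigidity matroid, as recalled by Garamvölgyi, Gortler, and Jordán [8]. By Olmos' theorem [9], a restricted normal holonomy group acts, apart from its fixed space, as the isotropy representation of a symmetric space. Neither result decides whether the holonomy of a component is even nontrivial, and we know of no earlier computation of it.

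Our contributions are as follows. First, we show that the stress bundle of a planar matroid component has no nontrivial rational parallel subbundle. Second, we prove that its holonomy is the full rotation group, and that different components can be rotated independently. This holds at every infinitesimally rigid target where the stressed edge set has its generic rank. Third, we show that the closed loop realizes this transport for large feedthrough gain and slow maneuvers. This characterizes the stresses reachable in the slow limit.

The proof uses the classical projective invariance of self-stresses [10] and an ear argument in the style of Jackson and Jordán [11]. The use of a 2-adic absolute value on $\mathbb R$ is borrowed from Monsky [12]. Combining it with differentiation in generic coordinates was suggested by the characteristic-two method of Papadakis and Petrotou [13].

Section II reviews the controller, the rigidity matroid, and holonomy. Section III formulates the problem, and Section IV solves it. Examples and concluding remarks follow in Sections V and VI.

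*Notations:* The graph $\mathcal G=(\mathcal V,\mathcal E)$ is simple, with $n\ge3$ vertices, $m$ edges, and incidence matrix $E$. We set $\bar E=E\otimes I_2$. Agent $i$ is at $p_i=(x_i,y_i)$, and edge $k=ij$ has vector $u_k=p_i-p_j=(x_{ij},y_{ij})$. For a Euclidean subspace $S$, we write $SO(S)$ for its rotation group and $\Lambda^2S$ for the Lie algebra of that group. The latter is spanned by the matrices $v\wedge w=vw^\top-wv^\top$ with $v,w\in S$, and has inner product $-\frac12\operatorname{tr}XY$.

## II. Preliminaries

### A. The Force-Sustaining Controller

Let $\lambda(p)=(\|u_k\|)_k$ and $U(p)=\operatorname{blkdiag}(u_k/\|u_k\|)$. The normalized rigidity matrix $R(p)=U(p)^\top\bar E^\top$ is the Jacobian of $\lambda$. For $F\subseteq\mathcal E$, we use the output target
$$\mathcal Z_F=\{f\in\ker\bar E: f_k=0\text{ for }k\notin F\}.$$
This family contains all the designs simulated in [3]. Let $G_F=U^\top\mathrm P_{\mathcal Z_F^\perp}U$, where $\mathrm P_{\mathcal Z_F^\perp}$ is the orthogonal projector. With desired lengths $d$ and gains $a,b,g>0$, the closed loop of [3] is
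$$\dot p=-R(p)^\top(b\xi+g\ell),\qquad \dot\xi=G_F(p)(b\ell-a\xi),\qquad \ell=\lambda(p)-d. \tag{1}$$
The matrix $G_F(p)$ is positive semidefinite, and its kernel is the *stress space*
$$S_F(p)=\{\xi\in\mathbb R^m: R(p)^\top\xi=0,\ \xi_k=0\text{ for }k\notin F\}.$$
If $\lambda(p)=d$ and $\xi\in S_F(p)$, then $(p,\xi)$ is an equilibrium with edge forces $bU(p)\xi$.

### B. The Rigidity Matroid

The rank $\operatorname{rk}F$ is the generic rank of the rows of $R$ indexed by $F$. A *circuit* is a minimal dependent edge set. A graph on $k\ge2$ vertices is *rigid* if its rank is $2k-3$. Two edges are equivalent if they coincide or lie in a common circuit of $F$. The equivalence classes that contain a circuit are called the *components* $F_1,\dots,F_c$ of $F$, and we set $s_\alpha=|F_\alpha|-\operatorname{rk}F_\alpha\ge1$. Rank is additive over the equivalence classes.

We use the following standard facts [11], [14].

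- An edge set is independent if and only if each nonempty subset spanning $k$ vertices has at most $2k-3$ edges.
- A circuit on $k$ vertices has $2k-2$ edges and minimum degree at least three.
- Circuits and components are rigid. So is the union of two rigid graphs sharing at least two vertices.

**Definition 1.** A configuration $p$ is *regular* if all edges have positive length, $\operatorname{rank}R(p)=2n-3$, and the rows indexed by $F$ have rank $\operatorname{rk}F$.

For $F=\mathcal E$, this is the infinitesimal rigidity assumed in [3]. Regular configurations form an open set. On it, additivity of rank gives an orthogonal sum of analytic bundles,
$$S_F(p)=S_{F_1}(p)\oplus\dots\oplus S_{F_c}(p),\qquad\dim S_{F_\alpha}(p)=s_\alpha. \tag{2}$$

### C. Holonomy

Let $S$ be an analytic family of subspaces of a Euclidean space over a connected open set, with orthogonal projector $P$. The connection $\nabla=P\,\mathrm d$ has curvature $\Omega_{ij}=P[\partial_iP,\partial_jP]P$. Parallel transports around loops based at $p$ form the *holonomy group*. We use three facts [15, Ch. II].

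- **(H1)** Contractible loops yield a connected Lie subgroup of $SO(S(p))$. The Lie algebras $\mathfrak h(p)$ of these groups form a parallel subbundle of $\Lambda^2S$.
- **(H2)** By analyticity, $\mathfrak h(p)$ is spanned by the values at $p$ of the $\Omega_{ij}$ and their iterated covariant derivatives.
- **(H3)** On a simply connected base, every $\mathfrak h(p)$-invariant subspace extends uniquely to a parallel subbundle.

## III. Problem Reformulation via Parallel Transport

### A. Slow Maneuvers

A *maneuver* is a piecewise $C^1$ path $\gamma$ of regular configurations, defined on $[0,1]$ and extended by $\gamma(\theta)=\gamma(1)$ for $\theta\ge1$. It is executed at speed $\varepsilon$ by setting
$$d(t)=\lambda(\gamma(\varepsilon t)) \tag{3}$$
in (1). The controller is otherwise unchanged.

Since $G_F$ is symmetric, $\dot\xi$ is always orthogonal to $S_F(p)$. The damping, meanwhile, pulls $\xi$ toward $S_F(p)$. This suggests the limiting model
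$$\zeta(\theta)\in S_F(\gamma(\theta)),\qquad\zeta'(\theta)\perp S_F(\gamma(\theta)), \tag{4}$$
which is parallel transport in $S_F$. We write $\zeta(\theta)=T_\gamma(\theta)\zeta(0)$.

### B. Problem Formulation

**Problem 1.** Let $\mathcal O$ be a connected open set of regular configurations containing $p^\star$.

i) Determine the group $\operatorname{Hol}(\mathcal O,p^\star)$ of the maps $T_\gamma(1)$, where $\gamma$ is a loop in $\mathcal O$ based at $p^\star$.

ii) Justify (4) for the closed loop, and characterize the stresses reachable by slow closed maneuvers.

Transport preserves the norm of each summand in (2). The difficulty is to decide whether it preserves anything else. The curvature involves a pseudoinverse of the whole rigidity matrix, and for large dense graphs it has too few components to span $\Lambda^2S_F$. We therefore argue without computing it.

## IV. Holonomy Group and Closed-Loop Stress Steering

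Until the end of Proposition 2, we work with a single component. We denote its graph by $\mathcal H$ and reuse $n$, $m$, and $\bar E$ for that graph. Thus $n\ge4$, and the stress space has dimension $s=m-2n+3$.

It is convenient to pass to forces, $\mathcal S(p)=U(p)S(p)\subseteq\mathbb R^{2m}$. Since $U^\top U=I$ and $U^\top\mathrm dU=0$, this preserves both the metric and the connection. The projector onto $\mathcal S(p)$ is rational in $p$, because $\mathcal S(p)$ is defined by $\bar Ef=0$ and $\det(f_k,u_k)=0$.

### A. Absence of Rational Splittings

Let $\mathbb K=\mathbb R(x_1,y_1,\dots,x_n,y_n)$. Writing $f_k=\omega_ku_k$ identifies the rational sections of $\mathcal S$ with
$$S_{\mathbb K}=\Big\{\omega\in\mathbb K^m:\sum_j\omega_{ij}(p_i-p_j)=0\text{ for all }i\Big\}.$$
The metric becomes $\sum_k\|u_k\|^2\omega_k\omega_k'$. A $\mathbb K$-subspace is *parallel* if all coordinate covariant derivatives map it into itself.

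Fix a parallel subspace $S'$ with orthogonal complement $S''$. Positivity of the metric gives $S_{\mathbb K}=S'\oplus S''$. Say that a vector $q=(q_k)$ of polynomials *separates* if, for all $\omega'\in S'$ and $\omega''\in S''$,
$$\sum_kq_k\omega_k'\omega_k''=0,\qquad\sum_k\omega_k''\,(2q_k\,\mathrm d\omega_k'+\omega_k'\,\mathrm dq_k)=0. \tag{5}$$
Separating vectors form a real vector space. It contains $q_k=\|u_k\|^2$, for which (5) reads $\langle f',f''\rangle=0$ and $\langle\mathrm df',f''\rangle=0$. Differentiating the first identity shows that the second also holds with $\omega'$ and $\omega''$ exchanged.

**Lemma 1 (Projective weights).** The vectors with entries $x_{ij}y_{ij}$ and $x_{ij}(x_jy_i-x_iy_j)$ both separate.

*Proof.* We apply one argument twice. Each application uses a separating $q$, maps $\Phi_t$ acting on all agents with $\Phi_{t_0}=\mathrm{id}$, and factors $\kappa_{ij}$ such that
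$$\kappa_k^2\,(q_k\circ\Phi_t)=q_k^0+h(t)\,q_k^1. \tag{6}$$
The conclusion will be that $q^0$ and $q^1$ separate.

*Step 1 (the two families).* First take $q_k=\|u_k\|^2$ and $\kappa=1$, and let $\Phi_t$ stretch the plane by the factor $t$ along $(1,1)$. Then
$$t_0=1,\quad h=t^2,\quad q^0_{ij}=\tfrac12(x_{ij}-y_{ij})^2,\quad q^1_{ij}=\tfrac12(x_{ij}+y_{ij})^2.$$
The conclusion shows that $q_{ij}=x_{ij}y_{ij}$ separates. For this $q$, take $\Phi_t(p_i)=p_i/(1+tx_i)$ and $\kappa_{ij}=(1+tx_i)(1+tx_j)$. Then
$$\kappa_{ij}\,(u_{ij}\circ\Phi_t)=\begin{pmatrix}x_{ij}\\y_{ij}+t(x_jy_i-x_iy_j)\end{pmatrix}=\begin{pmatrix}1&0\\-ty_i&1+tx_i\end{pmatrix}u_{ij}. \tag{7}$$
So (6) holds with $t_0=0$, $h=t$, $q^0=q$, and $q^1_{ij}=x_{ij}(x_jy_i-x_iy_j)$.

In both cases, $\tilde\omega_k=(\omega_k\circ\Phi_t)/\kappa_k$ defines a bijection $\omega\mapsto\tilde\omega$ of $S_{\mathbb K}$ for $t$ near $t_0$. For the second family, this holds because the matrix in (7) is invertible and does not depend on $j$. By substitution, $\tilde\omega'$ and $\tilde\omega''$ satisfy (5) with weight $q^0+hq^1$, where $\mathrm d$ now acts on $(p,t)$.

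*Step 2 (the splitting does not move).* Fix a generic real $p$ with $x_1<\dots<x_n$ and $y_1<\dots<y_n$. On the space of self-stresses $\omega$ at $p$, let $Q^0,Q^1$ be the diagonal bilinear forms with weights $q^0,q^1$. Both $Q^0$ and $Q_t=Q^0+h(t)Q^1$ are positive definite for $t$ near $t_0$. Choose a basis in which $Q^0=I$ and $Q^1=\operatorname{diag}(\mu_1,\dots,\mu_s)$, and set $D_t=\operatorname{diag}\sqrt{1+\mu_ih(t)}$.

The values of the $\tilde\omega'$ and of the $\tilde\omega''$ span complementary $Q_t$-orthogonal subspaces $\Sigma_t'$ and $\Sigma_t''$. The $\mathrm dt$ component of (5) reads
$$Q^0\big(\partial_t(D_t\tilde\omega'),\,D_t\tilde\omega''\big)=0.$$
Hence $D_t\Sigma_t'$ is constant in $t$, and so is its orthogonal complement $D_t\Sigma_t''$. The projection onto $\Sigma_t'$ along $\Sigma_t''$ therefore has entries
$$\Pi_{ij}\sqrt{\frac{1+\mu_jh(t)}{1+\mu_ih(t)}},\qquad\Pi_{ij}\text{ constant}.$$
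These entries are rational in $t$, while the square root is not rational unless $\mu_i=\mu_j$. So the projection is constant.

It follows that $\omega\mapsto\tilde\omega$ maps $S'$ onto $S'$ and $S''$ onto $S''$. The $\mathrm dp$ components of (5) now show that $q^0+h(t)q^1$ separates for all $t$ near $t_0$. Hence $q^0$ and $q^1$ separate. ∎

The next proof exploits the factor $2$ in (5). In a 2-adic absolute value, it makes the term containing the unknown derivative $\mathrm d\omega'$ small.

**Proposition 1 (Rational irreducibility).** The only parallel subspaces of $S_{\mathbb K}$ are $0$ and $S_{\mathbb K}$.

*Proof.* Suppose that $S'$ and $S''$ are both nonzero.

*Step 1 (sparse products).* Let $B$ be a maximal independent edge set and $N$ its complement. Restriction $S_{\mathbb K}\to\mathbb K^N$ is an isomorphism. By Laplace expansion of its determinant, there is a partition $N=N'\sqcup N''$ such that $S'\to\mathbb K^{N'}$ and $S''\to\mathbb K^{N''}$ are isomorphisms.

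Take the bases of $S'$ and $S''$ that restrict to the standard bases. For members $\omega'$ and $\omega''$ of these bases, the product $\sigma_k=\omega_k'\omega_k''$ is supported on $B$ and at most two further edges. We claim that $\sigma=0$.

*Step 2 (a 2-adic estimate).* Extend the 2-adic absolute value of $\mathbb Q$ to a non-archimedean absolute value $|\cdot|_2$ on $\mathbb R$, for instance by embedding the field $\mathbb R$ in $\overline{\mathbb Q}_2$. For a polynomial, let $|\cdot|_2$ be the largest absolute value of a coefficient. By Gauss's lemma this is multiplicative, so it extends to $\mathbb K$.

Every coordinate derivative satisfies $|\partial\varphi|_2\le|\varphi|_2$. For polynomials this holds because integers have absolute value at most one, and the quotient rule gives the general case.

Suppose $\sigma\ne0$, and rescale $\omega'$ so that $\max_k|\sigma_k|_2=1$. For a separating $q$ with integer coefficients, (5) gives
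$$\Big|\sum_k\sigma_k\,\partial q_k\Big|_2=\Big|2\sum_kq_k\omega_k''\,\partial\omega_k'\Big|_2\le\frac12.$$
Apply this with $\partial_{y_i}$ and $\partial_{x_i}$ to the first weight of Lemma 1, and with $\partial_{y_i}$ to the second. At every vertex $i$, we obtain the entrywise bound
$$\Big|\sum_j\sigma_{ij}w_{ij}\Big|_2\le\frac12,\qquad w_{ij}=(x_{ij},\,y_{ij},\,x_{ij}x_j). \tag{8}$$

*Step 3 (a vertex of low degree).* Let $D=\{k:|\sigma_k|_2=1\}$. If $D$ spans $n_D$ vertices, Step 1 gives $|D|\le2n_D-1$. So some vertex $i$ meets one, two, or three edges of $D$. Choose three vertices $j\ne i$ that include its $D$-neighbors, and set $\sigma_{ij}=0$ for non-edges. By (8), the sum of these three terms $\sigma_{ij}w_{ij}$ has entries of absolute value less than one.

The determinant of the three $w_{ij}$ has integer coefficients. At $p_i=0$ it equals $-\det(x_j,y_j,x_j^2)_j$, which has a coefficient $\pm1$. So the determinant has absolute value one. Cramer's rule then gives $|\sigma_{ij}|_2<1$ for all three $j$, a contradiction. Hence $\sigma=0$.

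*Step 4 (connectivity).* It follows that $S'$ and $S''$ have disjoint supports. Since $\mathcal H$ is a component, some circuit meets both supports. Write the stress of this circuit as $\omega'+\omega''$. Then $\omega'$ is a nonzero stress on a proper subset of a circuit, which is impossible. ∎

### B. A Removable Agent

Call a vertex of a rigid graph *removable* if deleting it leaves a rigid graph.

**Lemma 2 (Removal at low cost).** The graph $\mathcal H$ has a removable vertex $v$ such that the generic stress space of $\mathcal H-v$ has dimension at least $\lfloor s/2\rfloor$.

*Proof.* A degree-three vertex of a rigid graph is removable whenever it lies in a circuit. Indeed, deleting one of its edges preserves the rank, and deleting the other two lowers the rank by at most two.

We first show that $\mathcal H$ has at least four removable vertices. To do so, we enlarge a vertex set $X$ for which $\mathcal H[X]$ is rigid and has at least four. The vertex set of a circuit is such a set, since a circuit has at least four vertices of degree three.

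Suppose that $X$ is not the whole vertex set, and let $\mathcal E_X$ be the edge set of $\mathcal H[X]$. Among the circuits $C$ meeting both $\mathcal E_X$ and its complement, choose one with $D=C\setminus\mathcal E_X$ minimal. For each $e\in D$, the set $D-e$ is independent modulo the span of $\mathcal E_X$. Otherwise some circuit in $\mathcal E_X\cup(D-e)$ would meet $D-e$. It would also meet $\mathcal E_X$, because $D$ is independent, and this contradicts minimality.

Let $Y\ne\emptyset$ be the set of vertices of $C$ outside $X$. The graph $\mathcal H'=\mathcal H[X]\cup C$ is rigid, so $|D|=2|Y|+1$. Let $k$ be the number of edges of $D$ joining $X$ to $Y$. If $|Y|=1$, then $k=3$. Otherwise $k\ge|D|-(2|Y|-3)=4$.

The degrees of the vertices of $Y$ in $\mathcal H'$ are at least three and sum to $4|Y|+2-k$. So at least $k-2$ of these vertices have degree three and are removable.

A removable vertex of $\mathcal H[X]$ that meets at most one edge of $D$ stays removable. Indeed, choose $e$ so that $D-e$ avoids it; then $D-e$ adds $2|Y|$ to the rank of the remaining edges of $\mathcal E_X$. Thus at most $\lfloor k/2\rfloor\le k-2$ removable vertices are lost, and we can replace $X$ by $X\cup Y$.

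Deleting a removable vertex $v$ leaves a stress space of dimension $s+2-\deg v$. If $\mathcal H$ has a vertex of degree three, this gives $s-1\ge\lfloor s/2\rfloor$. Otherwise all terms of $\sum_v(\deg v-4)=2s-6$ are nonnegative. One of four removable vertices then has $\deg v\le4+(s-3)/2$. It leaves an integer dimension at least $(s-1)/2$, hence at least $\lfloor s/2\rfloor$. ∎

### C. The Holonomy Group

Proposition 1 does not exclude invariant subbundles that are not rational, nor small irreducible groups. We exclude both by letting the removable agent collide with a neighbor. The collision is used only in the proof, and no maneuver has to approach it.

**Proposition 2 (Full holonomy algebra).** Outside a proper algebraic set of configurations, the curvature of $\mathcal S$ and its covariant derivatives span $\Lambda^2\mathcal S(p)$.

*Proof.* We may assume $s\ge2$. Take $v$ from Lemma 2 and an edge $e=vj$.

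*Step 1 (collision chart).* Use the birational coordinates $(p',r,\tau)$, where $p'=(p_i)_{i\ne v}$ and $p_v=p_j+r(1,\tau)$. Let $O$ be a small ball about a generic $p'$, and set
$$\mathcal N=\{p'\in O,\ |r|\sqrt{1+\tau^2}<r_0\},\qquad\mathcal N_0=\mathcal N\cap\{r=0\}.$$
Both sets are contractible. For small $r_0$, the framework $\mathcal H-e$ has nonzero edges and is infinitesimally rigid throughout $\mathcal N$. This is because $\mathcal H-v$ is infinitesimally rigid and $v$ retains two nonparallel edges.

Replace the constraint $f_e\in\mathbb Ru_e$ by $f_e\in\mathbb R(1,\tau)$, which changes nothing for $r\ne0$. The forces $\pm(1,\tau)$ at $p_v$ and $p_j$ have zero resultant and moment, so $\mathcal H-e$ can balance them. Hence $\dim\mathcal S=s$ on all of $\mathcal N$, and the projector onto $\mathcal S$ is rational without poles there. By (H1) and (H2), the same is true of the orthogonal projector $\mathsf H$ onto the holonomy algebra $\mathfrak h$ over $\mathcal N$.

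On $\mathcal N_0$, the subspace $\mathcal S^-=\{f\in\mathcal S:f_e=0\}$ does not depend on $\tau$. Let $\beta\in\mathcal S$ be the unique vector orthogonal to $\mathcal S^-$ with $\beta_e=(1,\tau)$. It is rational in $p'$ and affine in $\tau$. The unit vector $\nu=\beta/\|\beta\|$ satisfies $\nabla_\tau\nu=0$, since $\partial_\tau\nu$ is orthogonal to both $\nu$ and $\mathcal S^-$.

Moreover, $\|\beta\|^2\ge1+\tau^2$ is a quadratic in $\tau$ without real roots, so $\|\beta\|\notin\mathbb R(\tau)$. Thus, for fixed $p'$,
$$\varphi\in\mathbb R(\tau)\text{ and }\varphi/\|\beta\|\text{ constant}\quad\Longrightarrow\quad\varphi=0. \tag{9}$$

*Step 2 (a full rotation block).* On $\mathcal N_0$, fix $p'$, and take $X\in\Lambda^2\mathcal S^-$ and $w\in\mathcal S^-$. Both $\mathsf HX$ and $w\wedge\nu$ are parallel in $\tau$. Their inner product is therefore constant, and it vanishes by (9). So $\mathsf H$ preserves the splitting $\Lambda^2\mathcal S=\Lambda^2\mathcal S^-\oplus(\mathcal S^-\wedge\nu)$, and
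$$\mathfrak h=(\mathfrak h\cap\Lambda^2\mathcal S^-)\oplus(W\wedge\nu),\qquad W=\mathfrak h\nu\subseteq\mathcal S^-.$$
The space $W$ is independent of $\tau$ and is spanned by vectors rational in $p'$. Shrink $O$ so that its dimension is constant, and put $\mathcal A=\mathbb R\nu\oplus W$.

We have $[w\wedge\nu,w'\wedge\nu]=-w\wedge w'$ and $[X,w\wedge\nu]=(Xw)\wedge\nu$. The first identity gives $\Lambda^2\mathcal A\subseteq\mathfrak h$, and the second gives $\mathfrak h\mathcal A\subseteq\mathcal A$. Consequently, with complements taken in $\mathcal S$,
$$\mathfrak h=\Lambda^2\mathcal A\oplus\mathfrak h',\qquad\mathfrak h'\subseteq\Lambda^2(\mathcal A^\perp). \tag{10}$$

*Step 3 (the block is parallel).* For a coordinate $z$ of $p'$, we have $\nabla_z\nu=\mathrm P_{\mathcal S^-}\partial_z\beta/\|\beta\|$. Also,
$$\partial_\tau\nabla_z\nu=\nabla_\tau\nabla_z\nu=\Omega_{\tau z}\nu\in W.$$
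The part of $\nabla_z\nu$ orthogonal to $W$ is thus constant in $\tau$, and it vanishes by (9). So $\nabla\nu$ takes values in $\mathcal A$ along $\mathcal N_0$. The same then holds for $\nabla(X\nu)=(\nabla X)\nu+X\nabla\nu$, for every section $X$ of $\mathfrak h$.

Hence $\mathcal A$ is parallel on $\mathcal N_0$. By (H3), it extends to a parallel subbundle over $\mathcal N$, still denoted by $\mathcal A$. We now suppose $\mathcal A\ne\mathcal S$ and derive a contradiction.

*Step 4 (a proper block is small).* Let $\mathsf C=-\sum_iX_i^2$, where $(X_i)$ is an orthonormal basis of $\mathfrak h$. This symmetric endomorphism of $\mathcal S$ is a contraction of $\mathsf H$, so it is rational and parallel. Its eigenvalues are therefore constant, and its eigenspaces define parallel subspaces of $S_{\mathbb K}$. By Proposition 1, $\mathsf C$ is scalar.

By (10), $\mathsf C$ equals $\dim\mathcal A-1$ on $\mathcal A$, and is at most $s-\dim\mathcal A-1$ on $\mathcal A^\perp$. Thus $\dim\mathcal A\le\lfloor s/2\rfloor$, and $\dim W<\lfloor s/2\rfloor$.

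*Step 5 (a small block is impossible).* By Lemma 2 and linear algebra over $\mathbb R(p')$, the graph $\mathcal H-v$ has a nonzero polynomial self-stress $f(p')$ orthogonal to $W$. It lies in $\mathcal S^-$, so it is orthogonal to $\mathcal A$ on $\mathcal N_0$. Since $f$ does not depend on $r$, it is parallel along $r$-lines, and is orthogonal to $\mathcal A$ on all of $\mathcal N$.

The same is then true of all iterated covariant derivatives of $f$. Together with $f$, they span a nonzero proper parallel subspace of $S_{\mathbb K}$, contradicting Proposition 1.

So $\mathcal A=\mathcal S$, and (10) with (H1) gives $\mathfrak h=\Lambda^2\mathcal S$ on $\mathcal N$. The claim follows from (H2) and the rationality of the curvature derivatives. ∎

We now return to the graph $\mathcal G$ and an arbitrary edge set $F$.

**Theorem 1 (Stress holonomy).** For every connected open set $\mathcal O$ of regular planar configurations and every $p^\star\in\mathcal O$,
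$$\operatorname{Hol}(\mathcal O,p^\star)=SO\big(S_{F_1}(p^\star)\big)\times\dots\times SO\big(S_{F_c}(p^\star)\big).$$

*Proof.* The summands in (2) have disjoint supports, so transport acts on each of them separately and isometrically. Let $n_\alpha$ be the number of vertices of $F_\alpha$. This subframework is infinitesimally rigid on $\mathcal O$, which gives an exact sequence of bundles
$$0\to\mathbb R^3\to\mathbb R^{2n_\alpha}\to\mathbb R^{F_\alpha}\to S_{F_\alpha}\to0.$$
The first map parametrizes rigid motions, and the second is the rigidity matrix. Thus $S_{F_\alpha}$ is orientable, which proves the inclusion "$\subseteq$".

Conversely, any ball about $p^\star$ in $\mathcal O$ contains a point where Proposition 2 applies to $F_\alpha$. By (H1) and (H2), loops in that ball realize every rotation of $S_{F_\alpha}(p^\star)$.

It remains to keep the other components fixed. Let $\lambda_\alpha$ be the vector of edge lengths of $F_\alpha$. By the constant rank theorem, it maps a neighborhood of $p^\star$ onto a manifold $\mathcal L_\alpha$, whose normal space at $\lambda_\alpha(p)$ is $S_{F_\alpha}(p)$. So transport in $S_{F_\alpha}$ depends only on $\lambda_\alpha\circ\gamma$.

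By additivity of rank, $(\lambda_1,\dots,\lambda_c)$ is a submersion into $\prod_\alpha\mathcal L_\alpha$, and it has a local section through $p^\star$. Using this section, replace a loop in a small ball by one with the same $\lambda_\alpha\circ\gamma$ and with the lengths of all other components constant. The new loop produces the same rotation of $S_{F_\alpha}$ and the identity on the other summands. Concatenating such loops proves "$\supseteq$". ∎

**Corollary 1 (The two extremes).** At a regular target, the holonomy is trivial if and only if the circuits of $F$ are pairwise edge-disjoint. If $F=\mathcal E$ and $\mathcal G$ is generically globally rigid in the plane with $n\ge4$, the holonomy group is $SO(m-2n+3)$.

*Proof.* The circuits are pairwise edge-disjoint exactly when every component is a single circuit, that is, when all $s_\alpha=1$. The edges of a generically globally rigid graph with $n\ge4$ form one component [11], [8, Theorem 2.3]. ∎

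### D. Closed-Loop Tracking and Steering

**Theorem 2 (Transport by the closed loop).** Let $\mathcal K$ be a compact set of regular configurations, and let $a,b,\rho>0$. There is $g_0$ such that the following holds for every $g\ge g_0$ and every maneuver $\gamma$ in $\mathcal K$.

There exist $\varepsilon_0,M>0$ such that, for $0<\varepsilon\le\varepsilon_0$, every solution of (1), (3) with $p(0)=\gamma(0)$, $\xi(0)\in S_F(\gamma(0))$, and $\|\xi(0)\|\le\rho$ is forward complete and satisfies
$$\|\ell(t)\|+\|\xi(t)-T_\gamma(\varepsilon t)\xi(0)\|\le M\varepsilon,\qquad t\ge0. \tag{11}$$
Moreover, it converges to an equilibrium $(p_\infty,\xi_\infty)$, where $p_\infty$ is a rigid motion of $\gamma(1)$ and $\xi_\infty\in S_F(\gamma(1))$.

*Proof.* Let $P$ and $P_R$ be the orthogonal projectors onto $S_F(p)$ and $\operatorname{range}R(p)$. Both are invariant under rigid motions. Define
$$\eta=(I-P)\xi,\qquad z=P_R(b\eta+g\ell),\qquad Y^2=\|z\|^2+\|\eta\|^2.$$
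Let $\delta$ be the distance from $p$ to the rigid-motion orbit of $\gamma(\varepsilon t)$. We work on the maximal interval on which $\delta<r_0$, $Y<1$, and $\|\xi\|<\rho+1$, for a small $r_0$. The constants $r_0,\mu,C$ depend only on $\mathcal K,a,b,\rho$, and we assume $g\ge1$.

*Step 1 (tubular bounds).* If $v$ is the displacement of $p$ from the nearest point of the orbit, then $\ell=R(p)v+O(\|v\|^2)$. Infinitesimal rigidity and compactness give $\|v\|\le C\|R(p)v\|$. Hence, for small $r_0$, we have $\delta\le C\|\ell\|$ and $\|\ell\|\le2\|P_R\ell\|$. In particular,
$$g\|\ell\|\le C(\|z\|+\|\eta\|).$$
By constancy of rank, the positive eigenvalues of $RR^\top$ and $G_F$ are at least some $\mu>0$, and $P$ and $P_R$ have bounded derivatives.

*Step 2 (dissipation margin).* Since $P\dot\xi=0$, equation (1) gives
$$\dot p=-R^\top z,\qquad\dot\eta=G_F(b\ell-a\eta)-\dot P\xi,$$
$$\dot z=-gRR^\top z-gP_R\dot d+bP_R\dot\eta+\dot P_R(b\eta+g\ell).$$
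Using $\|\dot P\|+\|\dot P_R\|\le C\|z\|$, we obtain
$$\tfrac12\tfrac{\mathrm d}{\mathrm dt}Y^2\le-(g\mu-C)\|z\|^2-(a\mu-C/g)\|\eta\|^2+C\|z\|\|\eta\|+g\|z\|\|\dot d\|.$$
Choose $g_0$ so large that, for $g\ge g_0$, the right-hand side is at most $-\frac{a\mu}2Y^2+gY\|\dot d\|$.

From now on, $O(\cdot)$ may also depend on $g$ and $\gamma$. We have $Y(0)=0$ and $\dot d=O(\varepsilon)$, with $\dot d=0$ after time $1/\varepsilon$. Therefore
$$Y=O(\varepsilon\phi),\qquad\phi(t)=\min\{1,\,e^{-a\mu(t-1/\varepsilon)/2}\}.$$
With $\bar P=P(\gamma(\varepsilon t))$, the same bound holds for $\ell$, $\delta$, $\dot p$, $\dot\xi$, $P-\bar P$, and $(I-\bar P)\xi$.

*Step 3 (comparison with transport).* Let $\zeta$ be any unit solution of (4), evaluated at $\theta=\varepsilon t$. Then $\bar P\dot\zeta=0$ and $\dot\zeta=O(\varepsilon)$, so
$$\tfrac{\mathrm d}{\mathrm dt}\langle\xi,\zeta\rangle=\langle\dot\xi,(\bar P-P)\zeta\rangle+\langle(I-\bar P)\xi,\dot\zeta\rangle=O(\varepsilon^2\phi).$$
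Since $\int_0^\infty\phi=O(1/\varepsilon)$, the coordinates of $\xi$ in a parallel orthonormal frame change by $O(\varepsilon)$. Together with Step 2, this proves (11) on the working interval.

For small $\varepsilon$, the three inequalities defining that interval hold with a uniform margin, so the interval is $[0,\infty)$. Finally, $\dot p$ and $\dot\xi$ are integrable, while $\delta$ and $\eta$ tend to zero. This gives the stated convergence. ∎

Combining the two theorems completes the solution of Problem 1.

**Corollary 2 (Reachable stresses).** In Theorem 2, let $\mathcal K$ be a neighborhood of $p^\star$, however small, and let $g\ge g_0$. Let $\xi^0,\xi^1\in S_F(p^\star)$ with $\|\xi^0\|\le\rho$, and denote their restrictions to $F_\alpha$ by $\xi^0_\alpha,\xi^1_\alpha$. Start the formation at $(p^\star,\xi^0)$. There is a closed maneuver in $\mathcal K$ for which $\xi_\infty\to\xi^1$ as $\varepsilon\to0$ if and only if
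$$\xi^1_\alpha=\xi^0_\alpha\ \text{ whenever }s_\alpha=1,\qquad\|\xi^1_\alpha\|=\|\xi^0_\alpha\|\ \text{ whenever }s_\alpha\ge2.$$

*Proof.* By Theorem 2, the limit is $T_\gamma(1)\xi^0$. By Theorem 1, these limits form the orbit of $\xi^0$ under $\prod_\alpha SO(s_\alpha)$. ∎

**Remark 1 (Conserved storage).** The controller in [3] has storage function $\frac12\|\xi\|^2$. In the slow limit, each component keeps its own share of this storage. Within a component with $s_\alpha\ge2$, no further property of the stress is protected. For example, a suitable closed maneuver turns every tension in it into a compression, and conversely.

## V. Examples

*Two braced bays.* Consider two rectangles, each braced by both diagonals, that share a side of length one. Then $n=6$, $m=11$, and $F=\mathcal E$ is one component with $s=2$. Let $w_1,w_2$ be the widths. The unit stress $\zeta_i$ of bay $i$ is proportional to the lengths on its sides and to minus the lengths on its diagonals. Its entry on the shared side is $c_i=1/(2\sqrt{1+w_i^2})$.

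The two stresses overlap only on that side, so $\langle\zeta_1,\zeta_2\rangle=c_1c_2$ and $\langle\mathrm d\zeta_1,\zeta_2\rangle=c_2\,\mathrm dc_1$. The angle $\psi$ of a transported stress, measured from $\zeta_1$ toward $\zeta_2$, therefore obeys
$$\mathrm d\psi=-\frac{c_2\,\mathrm dc_1}{\sqrt{1-c_1^2c_2^2}}.$$
Start with both widths equal to $4/3$. Narrow the first bay to $3/4$, narrow the second likewise, and then restore them in the same order. Each $c_i$ moves between $0.3$ and $0.4$, and one cycle gives
$$\Delta\psi=\arcsin0.16-2\arcsin0.12+\arcsin0.09\approx0.0102.$$
At the initial shape, the angle between $\zeta_1$ and $\zeta_2$ is $\arccos0.09\approx1.481$. So about 145 slow cycles carry a stress from the first bay to the second.

*The twelve-agent network of [3].* This graph consists of the strip of edges $\{i,i+1\}$ and $\{i,i+2\}$, together with the links $\{1,5\}$ and $\{8,12\}$. Its only circuits lie on agents 1–5 and on agents 8–12. They are disjoint, so the holonomy is trivial for all five designs compared in [3].

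Now add the link $\{1,12\}$ and take $F=\mathcal E$. The strip and this link form a circuit, since they have 22 edges and every proper set of $k\ge2$ vertices spans at most $2k-3$ of them. This circuit meets the other two, so the graph is a single component and the holonomy group is $SO(3)$. By Corollary 2, slow shape oscillations of arbitrarily small amplitude can now move a stress held by agents 1–5 to agents 8–12, to any prescribed accuracy.

## VI. Concluding Remarks

We determined what slow closed maneuvers through regular planar shapes do to the stress stored by the controller of [3], for output targets supported on an edge set and large feedthrough gain. A component consisting of a single circuit recovers its stress. Every other component can have its stress rotated arbitrarily, which makes the shape command a means of steering internal forces and also a source of drift under repeated maneuvers.

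The proof does not construct the loop that realizes a given rotation, and it does not bound the length of that loop. Efficient planning of such loops remains open. So does the extension to three dimensions, since Lemma 2 relies on the combinatorics of planar rigidity.
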